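# A short proof of the adhesive extension theorem for entropy functions

Claude

*Autonomous unpublished manuscript*

*Abstract*— Chan's adhesive extension theorem says that an entropy function can be glued to a copy of itself along any subset of its variables, and that the result can be chosen abelian group characterizable if the original is. We prove the theorem without counting subgroup elements. In the abelian case the copy is made by adding an independent uniform element of a subgroup, so a direct product serves as the new group. The same argument proves Chan's version for arbitrary finite groups, in which the subgroup belonging to the shared variables is assumed normal. An example with two variables shows that this assumption cannot be dropped.

## I. INTRODUCTION

Outer bounds on the capacity of a network are commonly derived from constraints on the joint entropies of its messages. When only linear or abelian codes are allowed, the relevant entropy functions come from subgroups of finite abelian groups [1]. One way to discover constraints is to adjoin auxiliary random variables and apply known inequalities to the larger family. For a restricted class of codes, one wants the larger family to stay in the class.

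The central result of this kind in Chan's paper [2] is the adhesive extension theorem (Theorem 5 there). Its first half concerns arbitrary random variables and is now called the copy lemma. The construction is due to Zhang and Yeung [3], and was developed by Dougherty, Freiling and Zeger [4] and by Matúš [5]; see [6] for a survey. The second half says that the extension can be made within the abelian class.

Chan proves the two halves separately. For the second, he takes a group $G$ with a normal subgroup $A$ and shows that $\{(a,b):aA=bA\}$ is a group. He then establishes four properties of its subgroups, and uses them to verify the required entropy identities by counting. Nieuwboer and Pathirana [7, Sec. 1] describe the copy as a uniform sample from this same set, and observe that the set is a subgroup of $G\times G$ exactly when $A$ is normal. These two treatments are the closest to ours.

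Our proof uses the same joint distribution, but generates it from two *independent* uniform elements $U\in G$ and $V\in A$. The original variables are read from $U$, and their copies from $U+V$. For abelian $G$ the sample space is then just $G\times A$, so there is no group law to check. The entropy identities are inherited from the first half of the theorem, so the four subgroup properties and the final count are not needed either. The change of coordinates $(u,v)\mapsto(u,u+v)$ is standard; the contribution is the shorter proof it gives.

Section II fixes notation. Section III states and proves the theorem. Section IV computes the abelian extension in closed form and shows that the theorem fails for unrestricted groups. The appendix translates the abelian proof into the language of subgroups.

## II. RANDOM VARIABLES INDUCED BY GROUPS

All groups are finite, and all random variables are discrete with finite entropy. Put $\mathsf N=\{1,\dots,n\}$. For $\beta\subseteq\mathsf N$, write $X_\beta=(X_i:i\in\beta)$ and $\beta'=\{n+i:i\in\beta\}$. The *entropy function* of $X_1,\dots,X_n$ is $\mathbf g(\beta)=H(X_\beta)$, with $\mathbf g(\emptyset)=0$. The set of these functions is $\Gamma_n^*$.

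Given subgroups $G_1,\dots,G_n$ of a group $G$, let $G_\beta=\bigcap_{i\in\beta}G_i$, with $G_\emptyset=G$. Following Chan and Yeung [8], take $U$ uniform on $G$ and let $X_i$ be the coset $UG_i$. Since $\bigcap_{i\in\beta}UG_i=UG_\beta$, knowing $X_\beta$ is the same as knowing $UG_\beta$. Thus $X_\beta$ is uniform on $[G:G_\beta]$ values, and
$$\mathbf g(\beta)=\log\,[G:G_\beta].\tag{1}$$

**Definition 1.** *If (1) holds for all $\beta$, then $(G,G_1,\dots,G_n)$ is a group characterization of $\mathbf g$. The set of functions having one is $\Upsilon_n$. The set of functions having one with $G$ abelian is $\Upsilon_n^{ab}$.*

We use the familiar fact that these variables can also be specified by homomorphisms (compare [9, Sec. 3]).

**Lemma 1.** *Let $W$ be uniform on a group $K$. For $j=1,\dots,m$, let $\varphi_j:K\to G$ be a homomorphism and $S_j$ a subgroup of $G$. Then the entropy function of the cosets $\varphi_j(W)S_j$ is characterized by $K$ and its subgroups $\varphi_j^{-1}(S_j)$.*

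**Proof:** We have $\varphi_j(w)S_j=\varphi_j(z)S_j$ if and only if $w^{-1}z\in\varphi_j^{-1}(S_j)$. So $\varphi_j(W)S_j$ is a relabelling of $W\varphi_j^{-1}(S_j)$. ∎

## III. THE ADHESIVE EXTENSION THEOREM

### A. Statement

**Definition 2.** *Let $\mathbf g\in\Gamma_n^*$ and $\alpha\subseteq\mathsf N$. A function $\mathbf h$ on the subsets of $\mathsf N\cup\mathsf N'$ is an adhesive extension of $\mathbf g$ at $\alpha$ if*

1) $\mathbf h(i,n+i)=\mathbf h(i)=\mathbf h(n+i)$ *for all* $i\in\alpha$;
2) $\mathbf h(\beta)=\mathbf h(\beta')=\mathbf g(\beta)$ *for all* $\beta\subseteq\mathsf N$;
3) $\mathbf h(\mathsf N)+\mathbf h(\mathsf N')=\mathbf h(\mathsf N\cup\mathsf N')+\mathbf h(\alpha)$.

In words, two families with the same entropies share the variables in $\alpha$ and are independent given those variables.

**Theorem 1** (Chan [2]). *Let $\alpha\subseteq\mathsf N$.*

*(a) Every $\mathbf g\in\Gamma_n^*$ has an adhesive extension at $\alpha$ in $\Gamma_{2n}^*$.*

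*(b) Every $\mathbf g\in\Upsilon_n^{ab}$ has an adhesive extension at $\alpha$ in $\Upsilon_{2n}^{ab}$.*

*(c) If $\mathbf g$ has a group characterization in which $G_\alpha$ is normal in $G$, then it has an adhesive extension at $\alpha$ in $\Upsilon_{2n}$.*

Parts (a) and (b) are Theorem 5 of [2]. Part (c) is the further statement proved in the appendix of that paper.

### B. Proof

**Proof of (a):** This is the usual copy construction. Let $X_1,\dots,X_n$ have entropy function $\mathbf g$, and write $X_i=f_i(U)$ for some random variable $U$. The choice $U=X_{\mathsf N}$ is always available. Given $U$, draw $U'$ afresh from the conditional distribution of $U$ given the observed value of $X_\alpha$. Put $X_{n+i}=f_i(U')$, and let $\mathbf h$ be the entropy function of $X_1,\dots,X_{2n}$.

Then $X_{n+i}=X_i$ for $i\in\alpha$, which gives 1). Given $X_\alpha$, the variables $U$ and $U'$ are independent and identically distributed. This gives 2), and also 3), because
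$$\mathbf h(\mathsf N\cup\mathsf N')=H(X_\alpha)+2H(X_{\mathsf N}\mid X_\alpha)=2\mathbf g(\mathsf N)-\mathbf g(\alpha).\qquad∎$$

**Proof of (b):** Take $X_i=U+G_i$ with $U$ uniform on the abelian group $G$. Given $X_\alpha$, the element $U$ is uniform on the observed coset of $G_\alpha$. The draw in (a) can therefore be made by setting
$$U'=U+V,\qquad V\text{ uniform on }G_\alpha\text{ and independent of }U.$$
The pair $(U,V)$ is uniform on the abelian group $G\times G_\alpha$, and $(u,v)\mapsto u$ and $(u,v)\mapsto u+v$ are homomorphisms. By Lemma 1, $\mathbf h\in\Upsilon_{2n}^{ab}$. ∎

**Proof of (c):** Repeat (b) with $X_i=UG_i$ and $U'=UV$. Since $G_\alpha$ is normal, the set $G\times G_\alpha$ carries the semidirect product law $(u,v)(s,t)=(us,\,s^{-1}vst)$. The maps $(u,v)\mapsto u$ and $(u,v)\mapsto uv$ are homomorphisms, the second because $us\cdot s^{-1}vst=uv\cdot st$. Lemma 1 gives $\mathbf h\in\Upsilon_{2n}$. ∎

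**Remark:** If $G$ is a vector space over a finite field and the $G_i$ are subspaces, both maps in (b) are linear. The extension then has a linear characterization over the same field.

## IV. TWO COMPLEMENTS

The proof of Theorem 1 does not depend on this section.

### A. The abelian extension in closed form

Definition 2 prescribes only some values of $\mathbf h$. The independence of $U$ and $V$ makes it easy to find them all. The result resembles the rank formula for a generalized parallel connection of matroids [10].

**Proposition 1.** *Let $G$ be abelian, and let $\mathbf h$ be the extension constructed in the proof of (b). For all $\beta,\gamma\subseteq\mathsf N$,*
$$\mathbf h(\beta\cup\gamma')=\mathbf g(\beta)+\mathbf g(\gamma)-\log\,[G:G_\alpha+G_\beta+G_\gamma].$$

**Proof:** Given $X_\beta$, the element $U$ is uniform on a coset of $G_\beta$, so $U+V$ is uniform on a coset of $G_\alpha+G_\beta$. Reducing modulo $G_\gamma$ gives
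$$H(X_{\gamma'}\mid X_\beta)=\log\,[G_\alpha+G_\beta+G_\gamma:G_\gamma].$$
Add $H(X_\beta)=\mathbf g(\beta)$ and use (1). ∎

### B. Normality cannot be dropped

Without normality, the set of pairs used in [2] is not a subgroup of $G\times G$ [7]. This leaves open whether some other group could supply the extension. In general none does.

**Proposition 2.** *The function $\mathbf g(1)=\mathbf g(2)=\log3$, $\mathbf g(1,2)=\log 6$ belongs to $\Upsilon_2$, but has no adhesive extension at $\{2\}$ in $\Upsilon_4$.*

**Proof:** The symmetric group $S_3$ and two distinct subgroups of order two characterize $\mathbf g$. Suppose that $(K,K_1,\dots,K_4)$ characterizes an adhesive extension $\mathbf h$ at $\{2\}$, and let $X_1,\dots,X_4$ be the induced variables. Condition 1) forces $K_2=K_4$. Conditions 2) and 3) then give
$$\mathbf h(1)=\mathbf h(2)=\mathbf h(3)=\log3,\qquad \mathbf h(1,2)=\mathbf h(2,3)=\log6,\qquad \mathbf h(1,2,3)=\log12.$$
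In particular, $I(X_1;X_3\mid X_2)=0$.

Each variable is uniform on three values, and $(X_1,X_2)$ is uniform on six pairs. So each value of $X_1$ occurs with exactly two of the three values of $X_2$. The same holds for each value of $X_3$. Hence any value of $X_1$ and any value of $X_3$ are compatible with a common value of $X_2$. By conditional independence, they occur together with positive probability.

Therefore $[K:K_1\cap K_3]=9$. But this index must divide $[K:K_1\cap K_2\cap K_3]=12$, a contradiction. ∎

## V. CONCLUSION

For variables induced by a finite abelian group, the conditionally independent copy is a random translation by an element of $G_\alpha$. The abelian half of the adhesive extension theorem thus follows directly from the probabilistic half. A semidirect product handles any finite group in which $G_\alpha$ is normal, and without that assumption the conclusion can already fail for $S_3$.

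## APPENDIX: THEOREM 1(b) WITHOUT PROBABILITY

Let $G$ be abelian. The group $K=G\times G_\alpha$ has the involutive automorphism $\sigma(u,v)=(u+v,-v)$. The subgroups produced in Section III are
$$K_i=G_i\times G_\alpha,\qquad K_{n+i}=\sigma(K_i)=\{(u,v)\in K:u+v\in G_i\}.$$
The three conditions can be read off from (1).

1) If $i\in\alpha$, then $G_\alpha\subseteq G_i$, so $K_{n+i}=K_i$.
2) The subgroup $K_\beta=G_\beta\times G_\alpha$ has index $[G:G_\beta]$, and so does its image $K_{\beta'}$ under $\sigma$.
3) The intersection of all $2n$ subgroups is $G_{\mathsf N}\times G_{\mathsf N}$. Its index is $|G||G_\alpha|/|G_{\mathsf N}|^2$, whose logarithm is $2\mathbf g(\mathsf N)-\mathbf g(\alpha)$. ∎
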